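# The Exact Convergence Time of Natural-Gradient Variational Inference on Separable Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Global guarantees for natural-gradient variational inference rely on strong convexity. In Bayesian logistic regression this comes only from the prior precision $\beta$, and the resulting time bounds grow like $1/\beta$. We determine the true dependence. If the data are completely or quasi-completely separable, the natural-gradient flow reaches any fixed accuracy at time $(\frac14+o(1))\log^2(1/\beta)$. The constant is the same for every dataset, dimension and initialization. Without separation the time stays bounded. Under a flat prior the mean escapes as $e^{(1+o(1))\sqrt t}$, and for completely separable data the covariance takes the shape of a John ellipsoid of the cone of separators. In discrete time, the square-root variational Newton method has stability threshold $(4+o(1))/\log(1/\beta)$, and its best descent schedules below this threshold take $\Theta(\log^3(1/\beta))$ iterations.

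## 1 Introduction

Natural-gradient descent (NGD) is a standard way to fit a Gaussian approximation in variational inference (VI), and it often needs far fewer iterations than gradient descent (Amari, 1998; Khan & Rue, 2023). Kumar et al. (2025) analyzed the natural-gradient (NG) flow and a Cholesky discretization due to Tan (2025), which they call square-root variational Newton (SR-VN). Their running example is Bayesian logistic regression. There, their convergence rate is at most a constant times the prior precision $\beta$.

Their experiments, however, converge with $\beta$ as small as $10^{-5}$. They also include a dataset with fewer examples than features. Such data are generically separable, so only the prior keeps the iterates bounded. The more recent global bounds of Lai & Chen (2026) need no boundedness assumption, but they still give time of order $\beta^{-1}$ and $\beta^{-2}$ iterations, up to logarithms. We therefore ask how long the method really takes as the prior vanishes.

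Linearizing at the optimum cannot answer this. On separable data the optimum moves to infinity as $\beta\to0$, and almost all of the time is spent getting there. We show that during this phase the norm of the mean asymptotically obeys a scalar equation in which the data do not appear. Our contributions are as follows.

- Under a flat prior, the flow satisfies $\log|m(t)|\sim\sqrt t$ on separable data (Theorem 1).
- Under a weak prior, it converges at time $\sim\frac14\log^2(1/\beta)$, and we find the limiting shape of the whole training curve (Theorem 2). The Euclidean and Bures–Wasserstein flows need time at least $\beta^{-1+o(1)}$.
- We find the exact asymptotic stability threshold of SR-VN and of the variational Newton (VN) method. Below it, we give iteration bounds for SR-VN that match up to a constant (Theorem 3).
- We identify the limiting shape of the covariance (Theorem 4).

## 2 Variational Inference

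Let $a_i\in\mathbb R^d$ be the $i$-th input multiplied by its label $\pm1$, and let $A$ have rows $a_1^\top,\dots,a_n^\top$. With $\psi(z)=\log(1+e^{-z})$, the loss is
$$\bar\ell(\theta)=\sum_{i=1}^n\psi(a_i^\top\theta)+\tfrac\beta2|\theta|^2 .$$
Let $q=\mathcal N(m,V)$, where $V=CC^\top$ and $C$ is lower triangular with positive diagonal. Up to a constant, the negative evidence lower bound is
$$\mathcal L_\beta(q)=\mathbb E_q[\bar\ell(\theta)]-\log\det C .$$
It is convex in $(m,C)$ (Challis & Barber, 2013). For $\beta>0$ it has a unique minimizer $q_*$, and we write $\Delta(q)=\mathcal L_\beta(q)-\mathcal L_\beta(q_*)$. We also put
$$\lambda=\log\frac1\beta,\qquad \kappa=1+\frac{\|A\|^2}{4\beta},\qquad \Lambda=2\log(5\kappa)\ge3 .$$
Here $\kappa$ is the condition number of $\bar\ell$, and $\Lambda=2\lambda+O(1)$ as $\beta\to0$.

**Separation.** Let
$$K=\{\theta: a_i^\top\theta\ge0\text{ for all }i\},\qquad r=\dim\operatorname{span}K .$$
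For spanning data, the cases $r=0$, $0<r<d$ and $r=d$ are called overlap, quasi-complete separation and complete separation (Albert & Anderson, 1984). The maximum-likelihood estimate exists only in the first case.

## 3 Background on NGD for VI

Let $g=\mathbb E_q[\nabla\bar\ell]$ and $H=\mathbb E_q[\nabla^2\bar\ell]$. We use the whitened quantities
$$\bar g=C^\top g,\qquad W=C^\top HC,\qquad D=W-I,\qquad G^2=|\bar g|^2+\tfrac12\|D\|_F^2 .$$
The number $G$ is the Fisher norm of the natural gradient. Let $\operatorname{tril}$ keep the lower triangle of a matrix and halve its diagonal. Following Kumar et al. (2025) at temperature one, we consider
$$\begin{aligned}
\textbf{NG flow:}\quad&\dot C=-C\operatorname{tril}[D],&&\dot m=-Vg,\\
\textbf{SR-VN:}\quad&C_+=C-\rho\,C\operatorname{tril}[D],&&m_+=m-\rho Vg,\\
\textbf{VN:}\quad&V_+^{-1}=(1-\rho)V^{-1}+\rho H,&&m_+=m-\rho V_+g .
\end{aligned}$$
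SR-VN and VN are the Euler schemes of the flow in Cholesky and natural parameters, respectively. The flow satisfies $\frac d{dt}\mathcal L_\beta=-G^2$. It exists for all time even when $\beta=0$, because $\frac d{dt}V^{-1}=H-V^{-1}$, $H$ is bounded and positive semidefinite, and $g$ grows at most linearly.

For a discrete run with step-sizes $\rho_k$, put $t_k=\sum_{j<k}\rho_j$ and $q(t)=q_k$ for $t_k\le t<t_{k+1}$. For fixed $\varepsilon\in(0,1)$, the convergence time is
$$T_\varepsilon=\inf\{t:\Delta(q(t))\le\varepsilon\}.$$

## 4 Assumptions

All expectations are exact. The first two assumptions hold throughout.

**Assumption 1 (Data).** The vectors $a_i$ are fixed, nonzero and span $\mathbb R^d$. The prior precision satisfies $0\le\beta\le1$.

**Assumption 2 (Initialization).** The initial Gaussian $q_0$ is arbitrary but does not depend on $\beta$.

**Assumption 3 (Small Steps).** The run is SR-VN with $0<\rho_k\le1/(6\Lambda(1+G_k))$ and $\sum_k\rho_k=\infty$.

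**Assumption 4 (Sufficient Decrease).** The run is SR-VN or VN with valid iterates and $0<\rho_k\le\frac12$. For some $\alpha>0$ independent of $\beta$,
$$\mathcal L_\beta(q_k)-\mathcal L_\beta(q_{k+1})\ge\alpha\rho_kG_k^2\quad\text{for all }k.$$

Assumption 4 is the Armijo condition, and we use it for lower bounds. By Lemma 2 below, Assumption 3 implies it with $\alpha=\frac12$. We do not assume that the iterates are bounded. Constants in $O(\cdot)$ and $\lesssim$, and constants called $c>0$, may depend on the data, $q_0$, $\alpha$ and $\varepsilon$, but not on $\beta$ or $t$.

## 5 Analysis

This section states the results. The proofs are in Appendix B.

### 5.1 Flow Convergence

We begin with two auxiliary estimates. The first is a Polyak–Łojasiewicz (PL) inequality, which controls the final approach to the optimum. The second transfers the analysis to discrete time.

**Lemma 1 (Truncated Riemannian PL Inequality).** For $\beta>0$ and every $q$, we have $G^2\ge c_0\min\{\Delta(q),1\}/\Lambda$, where $c_0=192^{-2}$.

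**Lemma 2 (Descent).** Let $\beta>0$ and $0<\rho\le1/(6\Lambda(1+G))$. An SR-VN step keeps the diagonal of $C$ positive and decreases $\mathcal L_\beta$ by at least
$$\rho\Big[\big(1-\tfrac1{2\Lambda}\big)|\bar g|^2+\tfrac14\|D\|_F^2\Big]\ge\tfrac12\rho G^2 .$$

Every path that decreases $\mathcal L_\beta$ stays in the set
$$\Omega=\{q:\mathcal L_0(q)\le\mathcal L_1(q_0)\},$$
which also contains $q_*$. Write $R=\max\{|m|,3\}$ and $L=\log R$. Our main tool describes the natural gradient when $|m|$ is large but still well below $\beta^{-1/2}$.

**Lemma 3 (Universal Drift).** Let $r\ge1$ and $\eta\in(0,1)$. There is $R_\eta>3$ such that, whenever $q\in\Omega$, $R\ge R_\eta$ and $\beta R^2\le1/R_\eta$,
$$\Big|Vg+\frac m{2L}\Big|\le\eta RG^2,\qquad |\bar g|^2+\tfrac14\|D\|_F^2\ge(1-\eta)\frac r{2L}.\tag{1}$$

**Intuition.** The following heuristic is not used in the proofs. Take $n=d=a_1=1$, $V=\sigma^2$ and $\tau=m/\sigma$. The curvature of the loss lies near zero, so $W\approx\sigma e^{-\tau^2/2}/\sqrt{2\pi}$. The variance adapts until $W\approx1$, which forces $\tau^2\approx2\log m$. The mean then moves at speed $m/\tau^2$, giving $\dot L\approx1/(2L)$.

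Lemma 3 does not require the covariance to have adapted. Its error is proportional to $G^2$, so the accumulated error is controlled by the decrease of the objective. This gives the next two theorems.

**Theorem 1 (Flat Prior).** If $\beta=0$ and $r\ge1$, the NG flow satisfies
$$\log|m(t)|\sim\sqrt t,\qquad\mathcal L_0(q(t))\sim-r\sqrt t\qquad(t\to\infty).$$

**Theorem 2 (Exact Convergence Time).** Consider the NG flow, or SR-VN under Assumption 3, and let $\beta\to0$. If $r=0$, then $T_\varepsilon=O(1)$. If $r\ge1$, then
$$T_\varepsilon=\Big(\frac14+o(1)\Big)\log^2\frac1\beta ,$$
and for every fixed $s>0$,
$$\frac{\Delta(q(s\lambda^2))}{\lambda}\to r\Big(\frac12-\sqrt s\Big)_+,\qquad\frac{\log|m(s\lambda^2)|}{\lambda}\to\min\Big\{\sqrt s,\frac12\Big\}.\tag{2}$$

**Remark 1 (The best exponential rate).** Theorem 1 of Kumar et al. (2025) has the form $\Delta(q(t))\le e^{-\omega t}\Delta(q_0)$ with $\omega=O(\beta)$. For $r\ge1$, the best such $\omega$ is of order $\lambda^{-2}$. Indeed, $\Delta(q_0)\sim r\lambda/2$, so Lemma 1 gives the lower bound on $\omega$. Taking $s=1/16$ in (2) gives the upper bound.

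**Corollary 1 (Other Geometries).** If $r\ge1$, every flow with $\dot m=-g$ and $\frac d{dt}\mathcal L_\beta\le-|g|^2$ has $T_\varepsilon\ge\beta^{-1+o(1)}$. This includes the Euclidean gradient flow and the Bures–Wasserstein flow of Lambert et al. (2022).

**Remark 2 (More features than examples).** If the data do not span and $C_0$ is a multiple of $I$, the NG flow splits between their span and its orthogonal complement. On the complement, $V^{-1}-\beta I$ and $V^{-1}m$ decay as $e^{-t}$, so that part of the gap is $o(1)$ after time $2\lambda$. Hence $T_\varepsilon\sim\lambda^2/4$ still holds if the data are separable within their span. This covers every dataset with linearly independent inputs.

### 5.2 Convergence of SR-VN

Let $\rho_*$ be the largest step-size for which the Jacobian of the update at $q_*$ has spectral radius at most one. It is the same for SR-VN and VN.

**Theorem 3 (Step-Sizes and Iterations).** Let $r\ge1$ and $\beta\to0$.

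1. The stability threshold satisfies $\rho_*\sim4/\lambda$.
2. SR-VN with $\rho_k=1/(6\Lambda(1+G_k))$ first reaches $\Delta\le\varepsilon$ after $(3+o(1))\lambda^3$ iterations.
3. Every run that satisfies Assumption 4 and $\rho_k\le\rho_*$ needs at least $(\frac1{16}-o(1))\lambda^3$ iterations.

In particular, the unit step with which VN solves a quadratic problem is unstable at the optimum on every separable dataset, once the prior is weak enough.

### 5.3 Shape of the Covariance

Suppose $r=d$. For $m$ in the interior of $K$, let
$$Q(m)=\arg\max\{\det Q:\ Q\succ0,\ a_i^\top Qa_i\le(a_i^\top m)^2\text{ for all }i\}.$$
Then $\{m+Q(m)^{1/2}u:|u|\le1\}$ is the largest-volume ellipsoid in $K$ with centre $m$. Equivalently, it is the John ellipsoid of $K\cap(2m-K)$.

**Theorem 4 (John Ellipsoid).** Let $r=d$. Along the NG flow with $\beta=0$, the mean eventually lies in the interior of $K$, and all eigenvalues of $2\sqrt t\,Q(m(t))^{-1}V(t)$ tend to $1$. Likewise, all eigenvalues of $\lambda\,Q(m_*)^{-1}V_*$ tend to $1$ as $\beta\to0$.

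## 6 Related Works

**Convergence Analysis.** Besides Kumar et al. (2025), the closest work is Lai & Chen (2026). For strongly log-concave targets they prove global bounds that are linear, for the flow, and quadratic, for two discretizations, in an affine-invariant condition number. For logistic regression this number equals $\kappa$, since the Hessian is $\beta I+A^\top A/4$ at zero and tends to $\beta I$ along generic rays.

Near the optimum and in fixed dimension, they need only $O(\log\kappa)$ time and $O(\log^2\kappa)$ iterations per constant reduction of the gap. This extends a one-dimensional result of Chen et al. (2023). Their sufficient condition for this regime is a polynomially small gap. They also observe that a step-size independent of $\kappa$ need not be locally stable. The logarithms in our auxiliary Lemmas 1 and 2 are thus anticipated by these local results. Our theorems add the exact behaviour from an arbitrary start, and the stability constant, for every separable dataset. Other guarantees cover projected stochastic NGD (Sun et al., 2025) and accelerated Euclidean methods with $\sqrt\kappa$ dependence (Park et al., 2026).

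**Separable Data.** For point estimates, gradient descent diverges like $\log t$ along the maximum-margin direction (Soudry et al., 2018). We borrow the splitting of the data into a separable and an overlapping part from Ji & Telgarsky (2019). Kerekes et al. (2021) study natural gradients of point estimates on separable data, and Wenger et al. (2025) study Euclidean training of a Gaussian without the divergence term. In our setting the entropy inflates the covariance, and this drives the mean. Di Gennaro et al. (2026) show that the rescaled exact posterior tends to a Gaussian conditioned on $K$. Theorem 4 describes the variational covariance in the same limit.

## 7 Discussion and Conclusion

On separable data, a weak prior costs the NG flow time $\frac14\log^2(1/\beta)$ to leading order. Stable discretization costs one more logarithm. For almost the whole run, the objective falls like $-r\sqrt t$ rather than exponentially.

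These results are asymptotic for a fixed dataset. We have not quantified how small $\beta$ must be in terms of $n$, $d$ and the margin, and we report no experiments. The iteration lower bound does not cover momentum or occasional steps above $\rho_*$. We also leave open whether $m(t)/|m(t)|$ converges under a flat prior.

## A Preliminary Calculations

### A.1 Derivatives

Write $\theta=m+C\xi$ with $\xi$ standard normal. Let $\phi$ and $\bar\Phi$ be the standard normal density and upper tail. The variable $z_i=a_i^\top\theta$ has mean $\mu_i=a_i^\top m$ and standard deviation $\sigma_i=|C^\top a_i|$. Define
$$\tau_i=\frac{\mu_i}{\sigma_i},\quad e_i=\frac{C^\top a_i}{\sigma_i},\quad p_i=-\mathbb E\psi'(z_i),\quad h_i=\mathbb E\psi''(z_i),\quad w_i=h_i\sigma_i^2,$$
and $\nu_i=\mathbb E[\psi''(z_i)(z_i-\mu_i)^2]$. Then
$$g=\beta m-\sum_ip_ia_i,\qquad H=\beta I+\sum_ih_ia_ia_i^\top,\qquad W=\beta C^\top C+\sum_iw_ie_ie_i^\top .$$
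Stein's identity and convexity give
$$w_i-p_i\mu_i=\mathbb E[z_i\psi'(z_i)]\ge\mathbb E\psi(z_i)-\log2.\tag{3}$$

Let $F(u,X)$ be the objective at mean $m+Cu$ and covariance factor $C(I+X)$. Its gradient at zero is $(\bar g,D)$. Put $u_i=e_i^\top u$ and $x_i=e_i^\top Xe_i$. Along the line $s\mapsto(su,sX)$, its second derivative is
$$F''=\sum_i\sigma_i^2\,\mathbb E\big[\psi''(z_i(s))(u_i+e_i^\top X\xi)^2\big]+\beta\big(|Cu|^2+\|CX\|_F^2\big)+\operatorname{tr}\big[((I+sX)^{-1}X)^2\big],\tag{4}$$
where $z_i(s)=z_i+s\sigma_i(u_i+e_i^\top X\xi)$.

Pairs $(u,X)$ with symmetric $X\succ-I$ parameterize all nondegenerate Gaussians. In this chart $F$ is convex, and the Fisher metric at zero is $|u|^2+2\|X\|_F^2$. For symmetric $X$,
$$\sum_iw_ix_i^2\le\sum_iw_i|Xe_i|^2\le\|W\|\,\|X\|_F^2.\tag{5}$$

### A.2 One Data Point

We drop the index and consider a sequence of variables $z\sim\mathcal N(\mu,\sigma^2)$.

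**Lemma 4.** We always have $h\le p$ and $\bar\Phi(\tau)\le2p$. Moreover:

(a) Call the sequence *wide* if $\tau\to\infty$ and $\tau/\sigma\to0$. Then $w\sim p\mu\sim\sigma\phi(\tau)$ and $\nu\sim h\mu^2=w\tau^2$.

(b) If $p\to0$, then $\mu,\tau\to\infty$. Some subsequence is then either wide or *narrow*, meaning that $\sqrt p\,\mu^2\to0$. In the narrow case $w,\ p\mu,\ h\mu^2,\ \nu\to0$.

(c) Suppose a wide sequence has $w\le2$, $\sigma\lesssim e^L$ and $\tau^2\ge(2-o(1))L$, where $L\to\infty$. Then $w\tau^2=2Lw+o(L)$.

*Proof.* The first claims follow from $\psi''\le-\psi'$ and from $-\psi'\ge\frac12$ on $(-\infty,0]$.

(a) The density of $z$ at $y$ is $\sigma^{-1}\phi(\tau)\exp(\tau y/\sigma-y^2/(2\sigma^2))$. Since $\psi''(y)\le e^{-|y|}$ and $\int\psi''=1$, dominated convergence gives $h\sim\nu/\mu^2\sim\phi(\tau)/\sigma$. Substituting $y=\sigma x/\tau$ gives
$$p=\frac{\phi(\tau)}\tau\int\frac{e^{x-x^2/(2\tau^2)}}{1+e^{\sigma x/\tau}}\,dx .$$
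The integrand is eventually at most $e^{-|x|}$, and the integral tends to $\int_{-\infty}^0e^xdx=1$.

(b) The bounds $2p\ge\bar\Phi(\tau)$ and $2p\ge1/(1+e^\mu)$ give $\mu,\tau\to\infty$. Hence $\sigma\le\mu$ eventually. If $\tau/\sigma\ge c$, then $\tau^2\ge c\mu$. Splitting at $z=\mu/2$ gives $p\le e^{-\mu/2}+e^{-\tau^2/8}$, so $\sqrt p\,\mu^2\to0$. The remaining limits follow from $h\le p$ and the Cauchy–Schwarz bound $\nu\le\sqrt h\,\sigma^2$.

(c) The claim is clear along subsequences with $\tau^2/(2L)\to1$. Along those with $\tau^2/(2L)\ge1+c$, part (a) gives $w\lesssim e^{L-\tau^2/2}\le e^{-c'\tau^2}$. Both $w\tau^2$ and $Lw$ then tend to zero. ∎

### A.3 Geometry of the Data

Let $\mathcal S$ be the set of $i$ such that $a_i^\top\theta>0$ for some $\theta\in K$, and let $\mathcal O$ be its complement. Summing and scaling such vectors gives $v\in K$ with
$$a_i^\top v\ge1\ \ (i\in\mathcal S),\qquad a_j^\top v=0\ \ (j\in\mathcal O).$$
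If $r\ge1$, then $\mathcal S\neq\emptyset$ because the data span.

Suppose $a_j^\top\theta\ge0$ for all $j\in\mathcal O$. Then $\theta+sv\in K$ for large $s$, so all these inequalities are equalities. It follows that $U=\operatorname{span}K$ is the orthogonal complement of $\{a_j\}_{j\in\mathcal O}$. Let $P$ be the orthogonal projection onto $U^\perp$. By compactness of the unit sphere, $\sum_{\mathcal O}(a_j^\top\theta)_-\ge c|P\theta|$. Since $\psi(z)\ge z_-$,
$$\sum_{j\in\mathcal O}\mathbb E\psi(z_j)\gtrsim\mathbb E|P\theta|\gtrsim|Pm|+\|PC\| .\tag{6}$$
If the right side is bounded, then $\mu_j,\sigma_j=O(1)$ and $h_j\gtrsim1$ for all $j\in\mathcal O$.

**Lemma 5.** The sets $\Omega\cap\{R\le R_1\}$ are compact. On $\Omega$,
$$\|C\|\lesssim R/\sqrt L,\qquad\mathcal L_\beta\ge\tfrac\beta2R^2+c|Pm|-rL-O(1).\tag{7}$$

*Proof.* On $\Omega$, for every $i$,
$$\sigma_i\bar\Phi(\tau_i+1)\le\mathbb E\psi(z_i)\le d\log\|C\|+O(1).\tag{8}$$
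Choose $i$ with the largest $\sigma_i$, which is comparable to $\|C\|$ because the data span. If $\sigma_i$ is large, (8) gives $\bar\Phi(\tau_i+1)\le\sigma_i^{-1/2}$ and hence $\tau_i\ge\frac12\sqrt{\log\sigma_i}$. Thus $\sigma_i\sqrt{\log\sigma_i}\lesssim R$. Treating $\sigma_i\le\sqrt R$ and $\sigma_i>\sqrt R$ separately proves the first bound. Compactness follows because $\det C\ge e^{-\mathcal L_1(q_0)}$ on $\Omega$.

Hadamard's inequality, in an orthonormal basis adapted to $U$, gives $\det C\le\|C\|^r\|PC\|^{d-r}$. Combine this with (6) and the first bound. The second bound follows because $cx-(d-r)\log x$ is bounded below for $x>0$. ∎

We also need a classical bound on weighted least squares, due to Dikin, Stewart and Todd.

**Lemma 6.** We have $h_i|H^{-1}a_i|\lesssim1$, uniformly in $h_1,\dots,h_n>0$ and $\beta\ge0$.

*Proof.* For a system of full column rank $d$, every weighted least-squares solution is a convex combination of the solutions of its nonsingular $d\times d$ subsystems (Ben-Tal & Teboulle, 1990). The vector $h_iH^{-1}a_i$ is such a solution for the equations $a_j^\top y=\mathbf 1_{j=i}$, with weights $h_j$, and $y_l=0$, with weight $\beta$. There are finitely many subsystems, and their solutions do not depend on the weights. ∎

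## B Analysis Proofs

### B.1 Proof of Lemma 1

We first prove a scalar estimate. Fix $i$ with $h_i\ge1/(4\kappa)$, and let $f(y)=\psi(\mu_i+\sigma_iy)$. Then $\int f''\phi=w_i$ and $f''\le\kappa w_i$. For standard normal $\zeta$ and $\zeta'=(1+x)\zeta+b$, put
$$B_i(b,x)=\mathbb E[f(\zeta')-f(\zeta)-f'(\zeta)(\zeta'-\zeta)]\ge0 .$$
We claim that
$$B_i(b,x)+\frac{w_ix^2}{24}\ge\frac{w_ib^2}{96\Lambda}\qquad\text{for }|b|\le\sqrt\Lambda.\tag{9}$$
This is immediate if $|x|\ge|b|/(2\sqrt\Lambda)$, so assume the opposite. Then $|x|<\frac12$. With $k'=(k-b)/(1+x)$, Taylor's formula gives
$$B_i=(1+x)\int f''(k)\,\mathbb E\big[|\zeta-k'|\,\mathbf 1\{\zeta\text{ lies between }k\text{ and }k'\}\big]\,dk .$$
For $|k|\le\sqrt\Lambda$, we have $\delta:=|k-k'|=|b+xk|/(1+x)\ge|b|/3$. Within distance $\delta_0=\min\{\delta,\Lambda^{-1/2}\}$ of $k$, the normal density is at least $\phi(k)/4$. The inner expectation is therefore at least
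$$\frac{\phi(k)\,\delta\delta_0}8\ge\frac{\phi(k)\,b^2}{24\Lambda}.$$
Finally, $\int_{|k|\le\sqrt\Lambda}f''\phi\ge w_i-\kappa w_ie^{-\Lambda/2}\ge w_i/2$. This proves (9).

Now put $N^2=\Lambda|\bar g|^2+\|D\|_F^2\le\Lambda G^2$. If $N\ge1/192$, the lemma holds. Otherwise $\frac12I\preceq W\preceq\frac32I$. Take symmetric $X$ with $\omega^2:=|u|^2/\Lambda+\|X\|_F^2<1$. We bound the excess of each term of $F(u,X)$ over its linearization at zero.

- By Jensen's inequality conditional on $e_i^\top\xi$, data point $i$ contributes at least $B_i(u_i,x_i)\ge0$.
- The prior contributes at least $\frac\beta2|Cu|^2$.
- The entropy contributes $\operatorname{tr}(X-\log(I+X))\ge\frac14\|X\|_F^2$.

Since $A^\top A/(4\kappa)\preceq\beta I$, we have
$$u^\top Wu\le\sum_{h_i\ge1/(4\kappa)}w_iu_i^2+2\beta|Cu|^2 .$$
Together with (5) and (9), this gives
$$F(u,X)-F(0,0)\ge-N\omega+\frac{u^\top Wu}{96\Lambda}+\Big(\frac14-\frac1{16}\Big)\|X\|_F^2\ge-N\omega+\frac{\omega^2}{192}.$$
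The right side is positive for $192N<\omega<1$. By convexity, the minimizer of $F$ has $\omega\le192N$. Hence $\Delta\le48N^2\le48\Lambda G^2$. ∎

### B.2 Proof of Lemma 2

The step corresponds to $u=-\rho\bar g$ and $X=-\rho\operatorname{tril}[D]$. We have
$$\langle D,\operatorname{tril}[D]\rangle=\tfrac12\|D\|_F^2\ge\|\operatorname{tril}[D]\|_F^2 .$$
Thus the initial derivative of $F$ along the step is $-\rho G^2$, and $|u|,\|X\|_F\le1/(6\Lambda)$. In particular, the diagonal stays positive.

For $s\in[0,1]$, write $y=(z_i(s)-\mu_i)/\sigma_i=su_i+\varsigma\zeta$, with $\zeta$ standard normal and $|\varsigma-1|\le1/(6\Lambda)$. Where $|\zeta|\le\sqrt\Lambda$, we have $|y-\zeta|\le1/(3\sqrt\Lambda)$. There, the density of $y$ divided by $\phi(y)$ is $\varsigma^{-1}e^{(y^2-\zeta^2)/2}\le2$. Hence
$$\mathbb E\psi''(z_i(s))\le2h_i+\tfrac1{20\kappa}.$$
Any standard normal $\zeta'$ satisfies $\mathbb E(\zeta'^2-\Lambda)_+\le2e^{-\Lambda/2}$. Therefore, whatever its dependence on $z_i(s)$,
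$$\mathbb E[\psi''(z_i(s))\zeta'^2]\le\Lambda\big(2h_i+\tfrac1{4\kappa}\big).$$
The $i$-th term of (4) is thus at most $(4h_i+\frac1{2\kappa})\sigma_i^2(u_i^2+\Lambda|X^\top e_i|^2)$. Using $A^\top A/(4\kappa)\preceq\beta I$ and $\|W\|\le1+\sqrt2G$, we get
$$\begin{aligned}F''&\le4\|W\|\big(|u|^2+\Lambda\|X\|_F^2\big)+2\|X\|_F^2\\&\le6(1+G)\big(|u|^2+\Lambda\|X\|_F^2\big)\le\rho\Big(\frac{|\bar g|^2}\Lambda+\frac{\|D\|_F^2}2\Big).\end{aligned}$$
Taylor's formula completes the proof. ∎

### B.3 Proof of Lemma 3

It suffices to show that every sequence in $\Omega$ with $R\to\infty$ and $\beta R^2\to0$ has a subsequence on which (1) eventually holds. We pass to subsequences freely.

Suppose first that $LG^2\to\infty$. Then (7) gives $|Vg|\lesssim RG/\sqrt L=o(RG^2)$, and also $R/L=o(RG^2)$. Both parts of (1) follow.

We may therefore assume $G^2\lesssim1/L$. Then $W\to I$, and eventually $w_i\le2$. Since $H^{-1}=CW^{-1}C^\top$, we have, uniformly in $y$,
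$$|g^\top y|\le(1+o(1))\,|\bar g|\sqrt{y^\top Hy},\qquad|H^{-1}a_i|\lesssim\frac{R\sigma_i}{\sqrt L}.\tag{10}$$

**Step 1: separable points have small gradients.** Let $\Pi=\sum_{\mathcal S}p_i$. Apply (10) with $y=v$ and use $h_i\le p_i$:
$$\Pi\le-g^\top v+\beta m^\top v\lesssim\sqrt{(\Pi+\beta)/L}+1/R .$$
Thus $\Pi\lesssim1/L$. By Lemma 4(b), we may assume that each $i\in\mathcal S$ is wide or narrow, with $\mu_i\to\infty$.

**Step 2: overlapping points stay bounded.** By (3), (6) and (10), and because $H$ is bounded,
$$c(|Pm|+\|PC\|)\le O(1)-\sum_{\mathcal O}p_j\mu_j\le O(1)+g^\top Pm+O(\Pi|Pm|)=O(1)+o(|Pm|).$$
Hence $|Pm|+\|PC\|=O(1)$.

**Step 3: estimates for each point.** Put $\delta_i=p_i-h_i\mu_i/(2L)$. We claim that
$$|\delta_iH^{-1}a_i|=o(R/L)\quad\text{for all }i,\tag{11}$$
$$p_i\mu_i=w_i+o(1),\qquad h_i\mu_i^2\le2Lw_i+o(L)\quad\text{for }i\in\mathcal S.\tag{12}$$
By (10), claim (11) holds whenever $\sigma_i\delta_i=o(L^{-1/2})$.

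For $i\in\mathcal O$, Step 2 gives $\delta_i/h_i=O(1)$, so Lemma 6 gives (11).

For narrow $i$, Lemma 4(b) gives (12). Step 1 gives $\sigma_i|\delta_i|\le2\sqrt{p_i}\cdot\sqrt{p_i}\mu_i^2=o(L^{-1/2})$.

For wide $i$, Lemma 4(a) gives the first part of (12), as well as
$$\sigma_i\delta_i=\frac{w_i}{\tau_i}\Big(1+o(1)-\frac{\tau_i^2}{2L}\Big).$$
Let $\tau_i^2/(2L)\to\vartheta\in[0,\infty]$. There are two cases.

- If $\vartheta\ge1$, Lemma 4(c) gives the second part of (12) and $\sigma_i\delta_i=o(1/\tau_i)=o(L^{-1/2})$.
- If $\vartheta<1$, the second part of (12) is immediate. Also, $w_i\le2$ forces $\sigma_i\lesssim e^{\tau_i^2/2}\le R^{1-c}$. Thus $|\delta_i|/h_i\lesssim\sigma_i/\tau_i=o(R/L)$, and Lemma 6 gives (11).

**Step 4: the gradient bound.** Let $w_{\mathcal S}=\sum_{\mathcal S}w_i$. The matrix $\sum_{\mathcal O}w_je_je_j^\top\preceq W$ has rank $d-r$, and $\beta\|C\|^2\to0$. Taking the trace of $W$ gives $w_{\mathcal S}\ge r-o(1)$.

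Take $y=m-Pm$. Then $a_j^\top y=0$ on $\mathcal O$, and $a_i^\top y=(1+o(1))\mu_i$ on $\mathcal S$. By (12),
$$-g^\top y=w_{\mathcal S}+o(1),\qquad y^\top Hy\le2Lw_{\mathcal S}+o(L).$$
Now (10) gives $|\bar g|^2\ge(r-o(1))/(2L)$. This proves the second part of (1).

**Step 5: the drift.** By (11) and $\|H^{-1}\|\lesssim R^2/L$,
$$H^{-1}g+\frac m{2L}=\beta\Big(1+\frac1{2L}\Big)H^{-1}m-\sum_i\delta_iH^{-1}a_i=o(R/L).$$
By Step 4 this is $o(RG^2)$. Finally,
$$|(V-H^{-1})g|=|C(I-W^{-1})\bar g|\lesssim\|C\|G^2=o(RG^2).$$
This proves the first part of (1). ∎

### B.4 Proof of Theorem 1

Let $\mathcal E(t)=\mathcal L_\beta(q_0)-\mathcal L_\beta(q(t))$. By (7),
$$0\le\mathcal E(t)\le rL(t)+O(1).\tag{13}$$
Theorem 1 follows from (13) and the next lemma by letting $\eta\to0$.

**Lemma 7.** Let $r\ge1$, fix $0<s<\frac14$, and let $\eta>0$ be sufficiently small. There is a constant $c_\eta$ such that, for all small $\beta>0$ and all $t\le s\lambda^2$:

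(a) $L(t)\le(1+O(\eta))\sqrt t+c_\eta$, for the flow and under Assumption 4.

(b) $\mathcal E(t)\ge(1-O(\eta))r\sqrt t-c_\eta$, for the flow and under Assumption 3.

For the flow with $\beta=0$, both bounds hold for all $t$.

*Proof.* (a) Take $\alpha=1$ for the flow, and put $Y=L-2\eta\mathcal E/\alpha$. By (13),
$$(1-O(\eta))L-O(1)\le Y\le L.$$
We work up to and including the first time that $\beta R^2\ge1/R_\eta$.

For the flow, Lemma 3 gives $\dot Y\le1/(2L)\le1/(2Y)$ whenever $Y>\log R_\eta$. Hence $Y\le\sqrt t+c_1$ for some $c_1\ge1$ depending on $\eta$.

In discrete time, the SR-VN increment of the mean is $-\rho Vg$. The VN increment is $-\rho C(I+\rho D)^{-1}\bar g$. Since $I+\rho D\succeq\frac12I$, the two differ by at most $\rho\|C\|G^2$. By (7), this is at most $\eta\rho RG^2$ after enlarging $R_\eta$. So if $R_k\ge R_\eta$, Lemma 3 and $\log(1+x)\le x$ give, for either method,
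$$L_{k+1}-L_k\le\frac{\rho_k}{2L_k}+2\eta\rho_kG_k^2,\qquad\text{hence}\qquad Y_{k+1}\le Y_k+\frac{\rho_k}{2\max\{Y_k,1\}} .$$
If $R_k<R_\eta$, compactness gives $Y_{k+1}\le c_1$ for large enough $c_1$. The right side of the recursion is increasing in $Y_k$, and
$$\sqrt{t_{k+1}}-\sqrt{t_k}\ge\frac{\rho_k}{2(\sqrt{t_k}+1)}.$$
Induction gives $Y_k\le\sqrt{t_k}+c_1$.

This proves the bound in (a) up to the stopping time. For small $\eta$, that bound makes $\beta R^2\to0$ uniformly on $t\le s\lambda^2$. So the stopping time exceeds $s\lambda^2$ for small $\beta$. For $\beta=0$ it is infinite.

(b) On the compact set $\Omega\cap\{R\le R_\eta\}$, the quantity $-g^\top v\ge\sum_{\mathcal S}p_i-\beta R_\eta|v|$ is bounded away from zero for small $\beta$. Hence so is $|\bar g|$. Outside this set, Lemma 3 applies. Using (a) and a large enough constant $c_2$, we obtain in both cases
$$|\bar g|^2+\tfrac14\|D\|_F^2\ge\frac{(1-O(\eta))\,r}{2(\sqrt t+c_2)} .$$
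For the flow, integrate this bound. For SR-VN, apply Lemma 2 with $1/\Lambda\le\eta$, and compare the left Riemann sum with the integral. In both cases the claim follows from $\int_0^t\frac{dx}{2(\sqrt x+c_2)}=\sqrt t-c_2\log(1+\sqrt t/c_2)$. ∎

### B.5 Proof of Theorem 2 and Corollary 1

Let $r=0$. Then $P=I$, so $\Omega$ is compact by Lemma 5, and $\min_\Omega\mathcal L_\beta$ is continuous on $\beta\in[0,1]$. The pairs $(\beta,q)\in[0,1]\times\Omega$ with gap at least $\varepsilon$ form a compact set. By convexity $G$ does not vanish on it. The objective therefore decreases at a fixed positive rate until time $T_\varepsilon$, and $T_\varepsilon=O(1)$.

Now let $r\ge1$. For $0<s<\frac14$, Lemma 7 and (13) give
$$L(s\lambda^2)=\sqrt s\,\lambda+o(\lambda),\qquad\mathcal L_\beta(q(s\lambda^2))=-r\sqrt s\,\lambda+o(\lambda).$$
With $x=L-\lambda/2$, the bound (7) implies
$$\mathcal L_\beta+\frac{r\lambda}2\ge\frac12e^{2x}-rx-O(1)\quad\text{on }\Omega.$$
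The right side is bounded below. Letting $s\uparrow\frac14$, we conclude that
$$\mathcal L_\beta(q_*)=-\frac{r\lambda}2+o(\lambda),\qquad\text{and}\qquad L=\frac\lambda2+o(\lambda)\ \text{ whenever }q\in\Omega,\ \Delta(q)=o(\lambda).\tag{14}$$
This proves (2) for $s<\frac14$. For $s\ge\frac14$, monotonicity gives $\Delta=o(\lambda)$, and (14) completes (2).

By (2), $\liminf T_\varepsilon/\lambda^2\ge\frac14$. By Lemmas 1 and 2, a gap $\Delta$ falls to $\varepsilon$ within a further time $2c_0^{-1}\Lambda(\Delta+\log\frac1\varepsilon)+2$. Apply this at time $s\lambda^2$ with $s<\frac14$:
$$\limsup_{\beta\to0}\frac{T_\varepsilon}{\lambda^2}\le s+\frac{4r}{c_0}\Big(\frac12-\sqrt s\Big).$$
Letting $s\uparrow\frac14$ proves the theorem.

For Corollary 1, we may assume $T_\varepsilon<\infty$. The Cauchy–Schwarz inequality gives $|m(T_\varepsilon)-m_0|^2\le T_\varepsilon\Delta(q_0)$. By (14), the left side is $\beta^{-1+o(1)}$ and $\Delta(q_0)=O(\lambda)$. ∎

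### B.6 Proof of Theorem 3

**Part 1.** Both methods are Euler schemes for the same vector field. Its linearization at a zero is independent of the chart, up to similarity. Hence $\rho_*=2/\omega_*$, where $\omega_*$ is the maximum of (4) at $q_*$ and $s=0$, over symmetric $X$ with $|u|^2+2\|X\|_F^2=1$.

At $q_*$ we have $g=0$ and $W=I$, and $L\sim\lambda/2$ by (14). Summing (3) and using $\operatorname{tr}W+g^\top m=d$ gives
$$\sum_i\mathbb E\psi(z_i)+\beta|m|^2\le d+n\log2 .$$
By (6) and (7), it follows that
$$|Pm|+\|PC\|=O(1),\qquad\beta\|C\|^2\to0.\tag{15}$$
Also $\sum_{\mathcal S}p_i\le\beta m^\top v\lesssim\sqrt\beta$. Since $\bar\Phi(\tau_i)\le2p_i$, we get $\tau_i^2\ge(1-o(1))\lambda$ on $\mathcal S$. Lemma 4, applied along subsequences, gives $\nu_i=\lambda w_i+o(\lambda)$ on $\mathcal S$. On $\mathcal O$, we have $\nu_j=O(1)$.

In (4), split $e_i^\top X\xi$ into $x_ie_i^\top\xi$ and an independent centred part. The $i$-th term is then $x_i^2\nu_i+O(1+\sqrt{\nu_i})$. Uniformly over normalized $(u,X)$,
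$$F''=\lambda\sum_{\mathcal S}w_ix_i^2+o(\lambda).$$
By (5), $\omega_*\le(\frac12+o(1))\lambda$.

For the converse, let $H_{\mathcal O}=\sum_{\mathcal O}h_ja_ja_j^\top$. Then $H_{\mathcal O}\succeq cP$ and $H\preceq H_{\mathcal O}+o(1)I$, so
$$\sum_{\mathcal O}w_j=\operatorname{tr}(H^{-1}H_{\mathcal O})\ge d-r-o(1).$$
Thus $\sum_{\mathcal S}w_i\le r+o(1)$. Take $u=0$, and let $X$ be the orthogonal projection onto $C^{-1}U$. It annihilates $e_j$ for $j\in\mathcal O$, so $\sum_{\mathcal S}w_ix_i=\operatorname{tr}(XW)-o(1)=r-o(1)$. By Cauchy–Schwarz, $\sum_{\mathcal S}w_ix_i^2\ge r-o(1)$. Dividing by $2\|X\|_F^2=2r$ gives $\omega_*\sim\lambda/2$.

**Part 2.** For these step-sizes, $k=6\Lambda\sum_{j<k}\rho_j(1+G_j)$. Lemma 2 gives $\sum_j\rho_jG_j^2\le2\Delta(q_0)$. By Cauchy–Schwarz,
$$6\Lambda t_k\le k\le6\Lambda\Big(t_k+\sqrt{2t_k\Delta(q_0)}\Big).$$
In particular $t_k\to\infty$, so Assumption 3 holds. Now substitute $t_k=T_\varepsilon\sim\lambda^2/4$, $\Lambda\sim2\lambda$ and $\Delta(q_0)=O(\lambda)$.

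**Part 3.** Fix $s<\frac14$. By Lemma 7(a), (7) and (14), the gap tends to infinity uniformly over $t_k\le s\lambda^2$. Reaching $\varepsilon$ therefore requires $k\rho_*\ge t_k\ge(\frac14-o(1))\lambda^2$. Part 1 finishes the proof. ∎

### B.7 Proof of Theorem 4

In both limits $\mathcal L_\beta=-(d+o(1))L$, by Theorem 1 or (14). Hence $\log\det C\ge(d-o(1))L$. Since $\|C\|\lesssim R$, every singular value of $C$ is $R^{1+o(1)}$. Thus $\sigma_i=R^{1+o(1)}$ and $|\tau_i|\le R^{o(1)}$. By (8),
$$\tau_i\ge(1-o(1))\sqrt{2L}.\tag{16}$$
So $m$ is eventually in the interior of $K$, and every data point is wide.

We next show that $W\to I$. At $q_*$ we have $W=I$. Along the flow, the velocity in the symmetric chart is $u=-\bar g$, $X=-D/2$. On the line $(su,sX)$,
$$G^2=|(I+sX)\nabla_uF|^2+\tfrac12\|(I+sX)\nabla_XF\|_F^2,$$
where $\nabla_X$ is the gradient over all matrices. Differentiate at $s=0$, and use $F''\ge\frac14\|D\|_F^2$ from (4):
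$$\frac12\frac{dG^2}{dt}=-\frac12\bar g^\top D\bar g-\frac14\operatorname{tr}D^3-F''\le\frac12\|D\||\bar g|^2-\frac14(1-\|D\|)\|D\|_F^2 .$$
Fix $\eta\in(0,\frac12)$. At late times with $G=\eta$, we have $w_i\le2$. Lemma 4(a) and (16) then give $|\bar g|\le\sum_ip_i\sigma_i\lesssim L^{-1/2}$, so the displayed derivative is negative. Thus $G$ cannot cross $\eta$ upwards at late times. Since $\int_0^tG^2=O(\sqrt t)$, we also have $\liminf G=0$. Therefore $G\to0$.

In both limits we now have $\sum_iw_ie_ie_i^\top\to I$, using (15) at $q_*$. Lemma 4(c) gives $\sum_iw_i\tau_i^2/(2L)\to d$. These are approximate versions of the contact conditions of John (1948), and we finish with the usual trace argument.

Let $M=C^{-1}Q(m)C^{-\top}/(2L)$. It maximizes the determinant subject to $e_i^\top Me_i\le\tau_i^2/(2L)$ for all $i$. By (16), $(1-o(1))I$ is feasible, so $\det M\ge1-o(1)$. On the other hand,
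$$(1-o(1))\operatorname{tr}M\le\sum_iw_i\,e_i^\top Me_i\le d+o(1).$$
Hence $\operatorname{tr}M-d-\log\det M\to0$, which forces $M\to I$. Finally, $2L\sim2\sqrt t$ along the flow and $2L\sim\lambda$ at $q_*$. ∎
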